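# Sharp Convergence Rates of Iterative Scaling and Coordinate Descent Methods for Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy (Maxent) models are often trained by iterative scaling (GIS, IIS, SCGIS) or by cyclic coordinate descent (CD). With a Gaussian prior and exactly solved sub-problems, each iteration is known to remove some fraction $\mu$ of the optimality gap. In this paper, we determine the worst-case $\mu$. Assume that the features lie in $[0,1]$ and sum to at most an integer $F\ge3$, that the prior variance is $\sigma^2$, and that training starts from zero. For GIS and IIS, the worst case is exactly $1-\mu=(F\sigma^2/(1+F\sigma^2))^2$. For SCGIS and CD with $\sigma\ge1$, the worst-case $1/\mu$ has order $F^2\sigma^2$ for binary features and $F^2\sigma^3$ for real features. No bound depends on the number of features, samples or labels. The cubic order never governs the final convergence. Nevertheless, for large $\sigma$ it is the worst-case number of iterations needed to halve the gap, up to a squared logarithm.

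## 1 Introduction

Maximum entropy (Maxent) is a standard model for classification and language processing. For a context $x$ and a label $y$, both from finite sets, it takes
$$P_w(y|x)=\frac{e^{\sum_t w_tf_t(x,y)}}{T_w(x)},\qquad T_w(x)=\sum_y e^{\sum_t w_tf_t(x,y)},$$
where $f_1,\dots,f_n$ are nonnegative features. The weights $w\in\mathbb R^n$ are fitted to a distribution $\tilde P(x,y)$ by minimizing
$$L(w)=\sum_x\tilde P(x)\log T_w(x)-\sum_t w_t\tilde P(f_t)+\frac{\|w\|^2}{2\sigma^2},\tag{1}$$
where $\tilde P(f_t)$ is the mean of $f_t$ under $\tilde P$.

Four classical methods reduce (1) to one-variable sub-problems. They are generalized iterative scaling (GIS; Darroch and Ratcliff, 1972), improved iterative scaling (IIS; Della Pietra et al., 1997), sequential conditional GIS (SCGIS; Goodman, 2002), and coordinate descent (CD). Let $w^k$ be the iterate after $k$ passes over the weights, let $w^*$ minimize (1), and put $\Delta_k=L(w^k)-L(w^*)$. Huang et al. (2009, Theorem 1; 2010) show that, with exactly solved sub-problems, each method satisfies
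$$\Delta_{k+1}\le(1-\mu)\Delta_k\qquad\forall k\tag{2}$$
for some $\mu\in(0,1)$. Their theorem does not give the size of $\mu$, so it cannot be used to compare the methods.

Later work gives explicit rates in related settings.

- Bounds for cyclic methods on smooth functions involve $n$ or a data-dependent constant in its place (Beck and Tetruashvili, 2013; Sun and Hong, 2015; Li et al., 2018; Cai et al., 2023).
- For quadratic functions, Sun and Ye (2021) show that cyclic CD can be $n$ times slower than gradient descent. This is the closest known lower bound.
- Mairal (2013) gives linear rates for surrogate methods with smooth approximation error. Laude and Patrinos (2022) treat exponential surrogates under an anisotropic form of strong convexity.
- She and Tang (2016) study iterative scaling as CD and as majorization, and obtain linear convergence from the theory of Luo and Tseng (1992).

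To our knowledge, the worst-case $\mu$ in (2) has not been determined for any of the four methods. We find it exactly for GIS and IIS, and up to an absolute constant for SCGIS and CD. Table 1 lists the results. Section 2 proves the upper bounds. Section 3 gives matching examples and compares the methods. Section 4 shows that SCGIS and CD can stay near their worst rate until half of the gap is gone.

**Table 1:** Worst cases over the class (3), for $w^0=0$, integer $F\ge3$ and any $\sigma>0$. Here $\rho_\infty=\limsup_k\Delta_k^{1/k}$.

| | GIS, IIS | SCGIS, CD |
|---|---|---|
| Every iteration | $1-\mu=\left(\dfrac{F\sigma^2}{1+F\sigma^2}\right)^2$ | $\dfrac1\mu=\Theta\left(1+\dfrac{F^2\sigma^4}{1+\sigma+\alpha\sigma^2}\right)$ |
| Final convergence | $\rho_\infty=\left(\dfrac{F\sigma^2}{1+F\sigma^2}\right)^2$ | $\dfrac1{1-\rho_\infty}=\Theta\left(1+\dfrac{F^2\sigma^4}{1+\sigma+\sigma^2}\right)$ |

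**Notation** For $F\ge1$ and $\alpha\in[0,1]$, $\mathcal C(F,\alpha)$ is the class of problems with
$$f_t(x,y)\in\{0\}\cup[\alpha,1]\quad\text{and}\quad\sum_tf_t(x,y)\le F.\tag{3}$$
Thus $\alpha=1$ means binary features and $\alpha=0$ means real features. The upper bound 1 is a normalization, since dividing all features by $B$ amounts to replacing $\sigma$ by $B\sigma$. We assume that $\tilde P(x)>0$ for all $x$ and that no feature is identically zero. Put
$$\lambda=\sigma^{-2},\qquad \gamma=\lambda+\sqrt\lambda+\alpha,\qquad K_\alpha=\frac{F^2}{\lambda\gamma}=\frac{F^2\sigma^4}{1+\sigma+\alpha\sigma^2}.$$
Let $h(w)$ be the first term of (1), and let $m_t(w)=\nabla_th(w)\in(0,1]$ be the model mean of $f_t$. With $b_t=\tilde P(f_t)$ and $u_t(w)=b_t-\lambda w_t$, we have $\nabla L=m-u$. Since $L$ is $\lambda$-strongly convex,
$$\|\nabla L(w)\|^2\ge2\lambda\,(L(w)-L(w^*)).\tag{4}$$

## 2 A Framework for Bounding the Rate

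### 2.1 The Framework

We describe the methods as Huang et al. (2009) do. The step for $w_t$ minimizes
$$A_t(z)=a_t(z)-u_t(w)z+\lambda z^2/2 .$$
For CD, $a_t(z)=h(w+ze_t)-h(w)$. For the three iterative scaling (IS) methods,
$$a_t(z)=\sum_{x,y:\,f_t(x,y)>0}\tilde P(x)P_w(y|x)f_t(x,y)\,\frac{e^{zf^s(x,y)}-1}{f^s(x,y)} .$$
Here $f^s(x,y)$ is $\sum_{t'}f_{t'}(x,y)$ for IIS, the maximum of this sum over $(x,y)$ for GIS, and $f_t^\#=\max_{x,y}f_t(x,y)$ for SCGIS. GIS and IIS compute all $n$ steps at the same point. SCGIS and CD take them in the order $t=1,\dots,n$ and update $w$ after each one.

All sub-problems are solved exactly, so the step $z_t$ is the unique solution of
$$a_t'(z_t)=u_t(w)-\lambda z_t.\tag{5}$$
The right side is the new value of $u_t$. For the IS methods, $a_t'$ increases from $0$ to $\infty$, $a_t'(0)=m_t(w)$, and $a_t''\le Fa_t'$.

**Starting points** Call $w$ *admissible* if $u_t(w)\le1$ for all $t$. Every $w\ge0$ is admissible, including $w=0$. An IS step preserves this property. Indeed, if $z_t>0$ then $u_t$ decreases, and if $z_t\le0$ then the new value is $a_t'(z_t)\le m_t(w)\le1$. Therefore, from an admissible start,
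$$a_t'\le1\quad\text{between $0$ and $z_t$.}\tag{6}$$

The IS methods need some condition on the start. With the single feature $f_1\equiv1$, we have $L(w)=\lambda w^2/2$ plus a constant. The step from $w^0<0$ is then at most $\log(1+\lambda|w^0|)$, so $\Delta_1/\Delta_0\to1$ as $w^0\to-\infty$. CD will need no such condition.

### 2.2 Parallel Update

We bound the function reduction using the gradients both before and after the update. For gradient methods, this device appears in Teboulle and Vaisbourd (2023), and exact linear rates in Taylor et al. (2018).

Suppose a convex function $q$ has minimizer $z'$, and $q''\le C$ between $z$ and $z'$. Then $|q'|$ falls at rate at most $C$ on the way from $z$ to $z'$, so
$$q(z)-q(z')\ge q'(z)^2/(2C).\tag{7}$$

Let $w$ be admissible, and let $w^+=w+z$ be the GIS or IIS update. Both methods satisfy
$$h(w+z')-h(w)\le\sum_ta_t(z_t')\qquad\forall z'\in\mathbb R^n,\tag{8}$$
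by $\log c\le c-1$ and Jensen's inequality (Huang et al., 2009, Section 2.2). Write
$$L(w)-L(w^+)=-\sum_tA_t(z_t)+S,\qquad S=\sum_ta_t(z_t)-h(w^+)+h(w).$$
By (6), $A_t''\le F+\lambda$ between $0$ and $z_t$. So (7) gives
$$-\sum_tA_t(z_t)\ge\frac{\|\nabla L(w)\|^2}{2(F+\lambda)}.$$

To bound $S$, put $v=m(w^+)$ and define $z_t'$ by $a_t'(z_t')=v_t$. From (8) and the convexity of $h$,
$$\sum_ta_t(z_t')\ge h(w^+)-h(w)+v^T(z'-z).$$
Hence $S\ge\sum_t(q_t(z_t)-q_t(z_t'))$, where $q_t(\theta)=a_t(\theta)-v_t\theta$ has minimizer $z_t'$. Between $z_t$ and $z_t'$ we have $q_t''\le F\max(u_t(w^+),v_t)\le F$. Also $q_t'(z_t)=-\nabla_tL(w^+)$ by (5). Thus (7) gives $S\ge\|\nabla L(w^+)\|^2/(2F)$.

Applying (4) at both points,
$$\Delta_k-\Delta_{k+1}\ge\frac{\lambda}{F+\lambda}\Delta_k+\frac\lambda F\Delta_{k+1}.$$
Rearranging proves the following result.

**Theorem 1** *For every problem in $\mathcal C(F,0)$ and every admissible $w^0$, GIS and IIS satisfy*
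$$\Delta_{k+1}\le\Big(\frac{F\sigma^2}{1+F\sigma^2}\Big)^2\Delta_k\qquad\forall k.$$

### 2.3 Sequential Update

As is usual for cyclic methods (Luo and Tseng, 1992; Beck and Tetruashvili, 2013), we bound the gradient at the end of a pass by the reduction during the pass. The difficulty is to avoid a factor $n$. We have $\sum_tm_t(w)\le F$ at each fixed $w$, but the $n$ steps see $n$ different models. We control this effect by the total variation length of the path of models.

**Lemma 1** *Assume (3) and fix a context. Let $p_0$ be a positive distribution on the labels, let $z\in\mathbb R^n$ be arbitrary, and let $p_t\propto p_{t-1}e^{z_tf_t}$. Put $\varepsilon_t=\lambda z_t^2/2+\mathrm{KL}(p_t\|p_{t-1})$. Then*
$$\sum_t\big(p_n(f_t)-p_t(f_t)\big)^2\le\frac{10F^2}{\gamma}\sum_t\varepsilon_t .$$

**Proof.** Write $\mathrm{KL}_t=\mathrm{KL}(p_t\|p_{t-1})$ and
$$\tau_t=\tfrac12\|p_t-p_{t-1}\|_1,\qquad V=\sum_t\tau_t,\qquad B_t=\max(p_{t-1}(f_t),p_t(f_t))\le1 .$$
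We first bound $\tau_t^2$ in three ways.

Consider the curve $p\propto p_{t-1}e^{\theta z_tf_t}$, $0\le\theta\le1$. Its speed in total variation is $|z_t|\,p\big((f_t-p(f_t))_+\big)\le|z_t|\,p(f_t)$. Since $p(f_t)$ is monotone in $\theta$, we get $\tau_t\le|z_t|B_t$. Hence
$$\lambda\tau_t^2\le2B_t\cdot\lambda z_t^2/2 .$$

Multiplying $\tau_t\le|z_t|B_t$ by Pinsker's inequality $\tau_t\le\sqrt{\mathrm{KL}_t/2}$ gives
$$\sqrt\lambda\,\tau_t^2\le B_t\sqrt{(\lambda z_t^2/2)\,\mathrm{KL}_t}\le B_t\varepsilon_t/2 .$$

Let $Y=\{y:f_t(y)>0\}$. Outside $Y$ the ratio $p_t/p_{t-1}$ is constant, so $\sum_{y\notin Y}|p_t-p_{t-1}|=|p_t(Y)-p_{t-1}(Y)|$. It follows that $\tau_t\le\sum_{y\in Y}|p_t-p_{t-1}|$. The standard inequality $a\log(a/c)-a+c\ge3(a-c)^2/(2a+4c)$ and Cauchy–Schwarz then give
$$\tau_t^2\le\mathrm{KL}_t\cdot\big(2p_t(Y)+4p_{t-1}(Y)\big)/3 .$$
Since $f_t\ge\alpha$ on $Y$, we obtain $\alpha\tau_t^2\le2B_t\,\mathrm{KL}_t$.

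Adding the three bounds gives $\gamma\tau_t^2\le\frac52B_t\varepsilon_t$. Next, $\max_sp_s(y)\le p_0(y)+\sum_s(p_s(y)-p_{s-1}(y))_+$, so
$$\sum_tB_t\le\sum_y\max_sp_s(y)\sum_tf_t(y)\le F(1+V).$$
By Cauchy–Schwarz,
$$\frac{V^2}{1+V}\le\frac{5F}{2\gamma}\sum_t\varepsilon_t.\tag{9}$$

Finally, each $|p_n(f_t)-p_t(f_t)|$ is at most $\min(1,V)\le2V/(1+V)$. Their sum is at most
$$\sum_{y}\sum_tf_t(y)\sum_s|p_s(y)-p_{s-1}(y)|\le2FV .$$
So the sum of their squares is at most $4FV^2/(1+V)$, and (9) completes the proof. ∎

Now let $w^{(0)}=w^k,\dots,w^{(n)}=w^{k+1}$ be the points of one pass, and put $r_t=\nabla_tL(w^{(t)})$. The Bregman divergence of $\log T_w(x)$ is a KL divergence. Therefore
$$\delta_t\equiv L(w^{(t-1)})-L(w^{(t)})=-r_tz_t+\sum_x\tilde P(x)\,\varepsilon_t(x),\tag{10}$$
where $\varepsilon_t(x)$ is the quantity in Lemma 1 for $p_t=P_{w^{(t)}}(\cdot|x)$.

For CD, $r_t=0$. For SCGIS, we use $0\le\partial m_t/\partial w_t\le f_t^\#m_t$. It shows that $m_t(w^{(t)})$ lies between $a_t'(0)$ and $a_t'(0)e^{z_tf_t^\#}=a_t'(z_t)=u_t(w^{(t)})$. Hence $r_tz_t\le0$. Since $a_t''\le a_t'$ for SCGIS, (6) also gives $|r_t|\le|a_t'(z_t)-a_t'(0)|\le|z_t|$. So for both methods, (10) implies
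$$\delta_t\ge\sum_x\tilde P(x)\varepsilon_t(x)\quad\text{and}\quad\delta_t\ge(1+\lambda/2)r_t^2\ge\gamma r_t^2/3 .$$

Because $w_t$ does not change after step $t$,
$$\nabla_tL(w^{k+1})=r_t+m_t(w^{(n)})-m_t(w^{(t)}).$$
Apply the triangle inequality, Jensen's inequality over $x$, and Lemma 1:
$$\|\nabla L(w^{k+1})\|^2\le\frac{(\sqrt3+\sqrt{10}F)^2}{\gamma}\sum_t\delta_t\le\frac{24F^2}{\gamma}(\Delta_k-\Delta_{k+1}).$$
With (4), this gives $\Delta_{k+1}\le12K_\alpha(\Delta_k-\Delta_{k+1})$.

**Theorem 2** *For every problem in $\mathcal C(F,\alpha)$, CD from any $w^0$ and SCGIS from any admissible $w^0$ satisfy*
$$\Delta_{k+1}\le\Big(1-\frac1{1+12K_\alpha}\Big)\Delta_k\qquad\forall k.$$

The proof treats each pass separately, so the order of the features may also change between passes.

### 2.4 Final Convergence of Sequential Methods

Near the optimum, real features are no worse than binary ones. By (5) and the implicit function theorem, a pass in the fixed order is a smooth map. Its Jacobian at $w^*$ is
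$$E=I-M^{-1}H,\qquad H=\nabla^2L(w^*).$$
Here $M$ is lower triangular, with $M_{ts}=H_{ts}$ for $s<t$ and $M_{tt}=A_t''(0)\in[H_{tt},1+\lambda]$. The matrix $W=M+M^T-H$ is diagonal, and $W_{tt}\ge M_{tt}$. For $v\in\mathbb C^n$ and $z=Ev-v$, we have $Mz=-Hv$. This gives the classical Gauss–Seidel identity
$$v^\dagger Hv-(Ev)^\dagger H(Ev)=z^\dagger Wz.\tag{11}$$

Let $Ev=\zeta v$ with $\|v\|=1$. Then $(1-\zeta)v^\dagger Mv=v^\dagger Hv$, so (11) gives $|\zeta|<1$ and
$$\frac1{1-|\zeta|^2}=\frac{|v^\dagger Mv|^2}{(v^\dagger Hv)(v^\dagger Wv)}.$$

Let $\mathbb E$ be the expectation under $\tilde P(x)P_{w^*}(y|x)$, and put $\hat f_t=f_t-\mathbb E[f_t|x]$. Then $H=\mathbb E[\hat f\hat f^T]+\lambda I$ and $\sum_t|\hat f_t|\le2F$. Put $\nu=\sum_t|v_t|^2\,\mathbb E\hat f_t^2\le1$. By Cauchy–Schwarz,
$$\sum_{s<t}|H_{ts}v_tv_s|\le\frac12\,\mathbb E\Big(\sum_t|v_t\hat f_t|\Big)^2\le F\sum_t|v_t|^2\,\mathbb E|\hat f_t|\le F\sqrt\nu .$$
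With $D=\sum_tM_{tt}|v_t|^2\in[\nu+\lambda,1+\lambda]$, we obtain
$$\frac1{1-|\zeta|^2}\le\frac{2D^2+2F^2\nu}{\lambda D}\le\frac{2(1+\lambda)}\lambda+\frac{2F^2}{\lambda(1+\lambda)}\le4+\frac{4F^2}{\lambda(1+\lambda)}\le4+6K_1 .$$
The iterates converge by Theorem 2, so $\limsup_k\|w^k-w^*\|^{1/k}$ is at most the spectral radius of $E$. Since $\Delta_k=O(\|w^k-w^*\|^2)$, we have the following result.

**Theorem 3** *In the setting of Theorem 2, with a fixed order and any $\alpha$,*
$$\limsup_k\Delta_k^{1/k}\le1-\frac1{4+6K_1}.$$

## 3 Lower Bounds and a Comparison

### 3.1 Parallel Methods

**Theorem 4** *Let $F\ge1$ be an integer, $\sigma>0$, and $0<\rho<(F\sigma^2/(1+F\sigma^2))^2$. There is a problem in $\mathcal C(F,1)$ on which GIS and IIS, started from $w^0=0$, satisfy $\Delta_{k+1}\ge\rho\Delta_k>0$ for all $k$.*

**Proof.** Take one context and labels $0,\dots,N$, with $N\ge2$ and all data on label 1. Let $f_1$ be the indicator of $y\ne0$, and let $f_2=\dots=f_F\equiv1$. The two methods coincide, and only $w\equiv w_1$ moves.

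Put $\eta=1/(N+1)$. We have $L'(0)=-\eta$, so $w^*>0$. For $w\ge0$, we have $m_1(w)\ge1-\eta$ and $\lambda\le L''\le\lambda+\eta$. If $0\le w<w^*$, the step $z$ is positive and $A_1''\ge\lambda+F(1-\eta)$ on $[0,z]$. Hence
$$w^*-w-z\ge\theta(w^*-w),\qquad\theta=1-\frac{\lambda+\eta}{\lambda+F(1-\eta)}>0 .$$
So the iterates stay in $[0,w^*)$, and $\Delta_{k+1}/\Delta_k\ge\lambda\theta^2/(\lambda+\eta)$. This bound tends to $(F/(F+\lambda))^2$ as $N\to\infty$. ∎

### 3.2 Sequential Methods

It is easier to build examples with weighted labels and a free starting point. Let $0<d_t\le1$ with $\sum_td_t\le F$, and let $\mathcal B=\prod_t[0,d_t]$. A *weighted problem* has the objective
$$L(w)=\log\sum_je^{c_j+f(j)^Tw}-b^Tw+\lambda\|w\|^2/2,\qquad f(j)\in\mathcal B,\tag{12}$$
with finitely many labels $j$, together with a start $w^0$ such that $u(w^0)\in\mathcal B$. On such a problem, SCGIS uses $d_t$ in place of $f_t^\#$.

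**Lemma 2** *Shift a weighted problem so that $w^0$ becomes $0$. It is then the limit of one-context problems (1) in $\mathcal C(F,0)$, in the following sense. Their objectives (up to additive constants) and their SCGIS and CD iteration maps converge in $C^1$ on compact sets. Their nonzero feature values are among the numbers $f_t(j)$ and $d_t$.*

**Proof.** For an integer $Q$, take $\lceil Qe^{c_j+f(j)^Tw^0}\rceil$ labels with feature vector $f(j)$. Add one label for each vertex of $\mathcal B$, so that $f_t^\#=d_t$. Let $\tilde P$ be a distribution on the vertex labels with mean $u(w^0)$.

At a point $v$, the function $u$ of this problem equals $u(w^0+v)$. As $Q\to\infty$, its log-partition function minus $\log Q$ tends to the first term of (12) at $w^0+v$. The convergence is locally uniform, with all derivatives. Since $A_t''\ge\lambda$, the solutions of (5) converge in the same sense. ∎

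**Theorem 5** *Let $F\ge3$ be an integer, $\sigma>0$ and $\alpha\in[0,1]$. Run SCGIS or CD from $w^0=0$.*

*(i) Some problem in $\mathcal C(F,\alpha)$ has $\Delta_0>0$ and $\Delta_1\ge(1-2400/K_\alpha)\Delta_0$.*

*(ii) Some problem in $\mathcal C(F,1)$ has $\liminf_k\Delta_k^{1/k}\ge1-20000/K_1$.*

**Proof.** In (12), take two labels with feature vectors $0$ and $\mathbf d=(d_t)$. Let $c_j=0$ and $b=\mathbf d/2$. Then $w^*=0$, and every small $w^0$ is allowed. The matrices of Section 2.4 satisfy
$$H=\mathbf d\mathbf d^T/4+\lambda I,\qquad M_{tt}=c\,d_t^2+\lambda,\qquad W_{tt}\le d_t^2+\lambda,$$
where $c=1/4$ for CD and $c=1/2$ for SCGIS.

*Part (i).* Let $d=\max(\alpha,\min(1,\sqrt\lambda))$, so that $d+\lambda/d\le2\gamma$. Put
$$g=\lfloor F/3\rfloor\ge F/6,\qquad N=\lfloor F/(3d)\rfloor\ge F/(6d).$$
Let $\mathbf d$ consist of $g$ ones, then $N$ entries $d$, then $g$ ones. Let $z$ be the indicator of the middle block, and put $v=-H^{-1}Mz$. Let $\xi$ equal $-1,0,1$ on the three blocks.

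Then $\xi^TH\xi=2g\lambda$ and $|\xi^THv|=|\xi^TMz|=gNd/4$. By Cauchy–Schwarz, $v^THv\ge gN^2d^2/(32\lambda)$. Therefore
$$\frac{z^TWz}{v^THv}\le\frac{32\lambda(d+\lambda/d)}{gNd}\le\frac{2304}{K_\alpha}.$$
By (11), the left side is the limit of $1-\Delta_1/\Delta_0$ for the start $w^0=\eta v$ as $\eta\to0$. Fix a small $\eta$ and apply Lemma 2.

*Part (ii).* We may assume $K_1>20000$, which implies $70\lambda/F<1/2$. Take $n=F$ and all $d_t=1$. Up to scale, $H$ is now the matrix used by Sun and Ye (2021).

Try the vector $v_t=q^{t-1}$ with $q\neq0,1$, and put $\zeta=q^F$. After summing geometric series, every row of $(\zeta-1)Mv=-Hv$ reduces to
$$\zeta(\beta+\lambda)=\beta,\qquad\beta=c+\frac1{4(q-1)}.\tag{13}$$
Write $q=e^{(2\pi i-s)/F}$ with $s\in\mathbb C$ and $|s|\le1$. Then $0<|q-1|\le7.5/F$ and $|q|\ge e^{-1/3}$. The number $4(q-1)\beta$ is $q$ for CD and $2q-1$ for SCGIS, so its modulus is at least $0.43$. Hence $|\lambda/\beta|\le70\lambda/F<1/2$.

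The map $s\mapsto\log(1+\lambda/\beta)$ thus sends the unit disk into itself. By Brouwer's theorem it has a fixed point, and this point solves (13). For this eigenvalue, $|1-\zeta|=|\zeta\lambda/\beta|\le70\lambda/F$. From (11),
$$1-|\zeta|^2\le|1-\zeta|^2\,\frac{1+\lambda}\lambda\le\frac{4900}{K_1}.$$

We pass to the nonlinear iteration by a standard invariant cone argument. Let $\varrho\ge|\zeta|$ be the spectral radius of $E$. Split $\mathbb R^n=U\oplus U'$ into invariant subspaces, where $U$ belongs to the eigenvalues of modulus $\varrho$. For small $\delta>0$, choose norms such that
$$\|Ev\|\ge(\varrho-\delta)\|v\|\ \text{ on }U,\qquad\|Ev\|\le(\varrho-3\delta)\|v\|\ \text{ on }U'.$$
On $\mathbb R^n$, use the maximum of the two norms.

Take a ball around $0$ on which the Jacobian of the iteration is within $\delta/2$ of $E$. Choose a small $w^0\in U\setminus\{0\}$ whose level set of $L$ lies in the interior of the ball. Apply Lemma 2 with large $Q$, keeping the unshifted coordinates. The Jacobian is then within $\delta$ of $E$ on the ball, and the iterates stay there because the objective decreases. The new minimizer is arbitrarily close to $0$.

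Let $v^k$ be the iterate minus this minimizer. Then $\|v^0_{U'}\|\le\|v^0_U\|$ and $\|v^{k+1}-Ev^k\|\le\delta\|v^k\|$. By induction,
$$\|v^{k+1}_U\|\ge(\varrho-2\delta)\|v^k\|\ge\|v^{k+1}_{U'}\|.$$
So $\liminf_k\Delta_k^{1/k}\ge(\varrho-2\delta)^2$. For small $\delta$, this proves (ii). ∎

### 3.3 Comparison of IS and CD Methods

Theorems 1–5 give every entry of Table 1. Huang et al. (2009) show that the sub-problems of CD and SCGIS are tighter bounds than that of GIS. For $\sigma\ge1$ and large $F$, the worst-case rates are in the opposite order. On the binary problem in Theorem 5(ii), the sequential method asymptotically needs $\Omega(F^2\sigma^2)$ iterations per digit of accuracy. By Theorem 1, GIS needs $O(F\sigma^2)$ on the same problem. This is a statement about worst cases, and it is compatible with the speed of CD in their experiments.

## 4 A Slow Instance for Sequential Methods

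For real features and large $\sigma$, Theorem 5(i) gives one iteration whose relative progress is $O(1/(F^2\sigma^3))$. Theorem 3 shows that such slow progress must eventually stop. One may therefore suspect that it lasts for only a few iterations. We show that it does not.

**Theorem 6** *There are absolute constants $c,\sigma_0>0$ with the following property. Let $F\ge3$ and $\sigma\ge\sigma_0$, and choose SCGIS or CD. Then there is a problem in $\mathcal C(F,0)$ on which the method, run from $w^0=0$ in the fixed order, satisfies*
$$\Delta_k\ge\Delta_0/2>0\qquad\text{for all }k\le\frac{c\,F^2\sigma^3}{\log^2(F\sigma)}.$$

By Theorem 2, $O(F^2\sigma^3)$ iterations always suffice to halve the gap.

For the proof, we first prescribe a path and then construct a weighted problem on which the method follows it exactly. Pairs of identical features carry large opposite weights, and these keep the gap large. Between their updates, small features move the model to a new label. On that label, the large weights to be updated next look almost optimal.

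### 4.1 The Path

Put
$$g=\lfloor F/3\rfloor,\quad d=1/\sigma,\quad N=2\lfloor g\sigma/8\rfloor,\quad R=20\log N,\quad\varepsilon=R/N,\quad r=4\varepsilon/d,$$
$$\eta=CR\varepsilon/g,\qquad T=\lfloor\sigma^2/(20\eta)\rfloor-1,\qquad J=2T.$$
The absolute constant $C\ge1$ is fixed in Section 4.3. All implied constants are absolute. We take $\sigma_0$ large, so that $N=\Theta(F\sigma)$ is large. Note that
$$\lambda=d^2,\qquad r=O(R),\qquad R\varepsilon=o(1),\qquad T=\Theta\Big(\frac{F^2\sigma^3}{\log^2(F\sigma)}\Big)=O(N^3).$$

There are two groups $G_1,G_2$, each with $g$ *large* features having $d_t=1$. Each feature in $G_1$ has a *twin* in $G_2$. There are four segments $S_1,\dots,S_4$, each with $N$ *small* features having $d_t=d$. Then $\sum_td_t\le3g\le F$. Set $b_t=d_t/2$, and order the features as
$$G_1,\ S_1,\ S_2,\ G_2,\ S_3,\ S_4.$$

Call the update of one segment a *slot*, so that slot $i$ updates $S_i$, with the index taken modulo 4. *Phase* $j$ updates one group and then performs slots $2j-1$ and $2j$. Iteration $k$ consists of phases $2k-1$ and $2k$. We define the path for phases $0,\dots,J+1$. The method will start at the end of phase 0 and run through phase $J$.

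**Small weights** Slot $i$ changes its segment from $X_{i-4}$ to $X_i$, one entry at a time. The vectors $X_i\in\mathbb R^N$ are defined for $-5\le i\le2J+2$. If $\lfloor i/4\rfloor$ is even, $X_i$ has entries $\pm r$ in the odd positions and $0$ elsewhere. Otherwise it has entries $\pm r$ in the even positions and $0$ elsewhere. Thus every small step is $\pm r$. We choose the signs so that
$$\Big|\sum_{l\in I}X_{i,l}X_{i',l}\Big|\le\frac{Nr^2}{100}\qquad\text{for all }i\ne i'\text{ and all intervals }I.\tag{14}$$
Such signs exist. For random signs, Hoeffding's inequality shows that each of the $O(N^8)$ conditions fails with probability at most $2e^{-N/10^4}$.

**Large weights** These do not move in phase 0. After iteration $k$, they equal $\omega_k$ on $G_1$ and $-\omega_k$ on $G_2$. Here $\omega_0=\sigma^2/4$ and $\omega_k=\omega_{k-1}\pm\eta$, with signs chosen in Section 4.3. For any signs, $\lambda\omega_k\in[1/5,3/10]$ when $k\le T+1$.

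### 4.2 The Labels

Consider a step $e$ of the path that changes $w_t$ by $z$ to the value $w_t'$. Its *reference point* is the point after the step for CD, and the point before the step for SCGIS. By (5), the method takes this step if and only if $m_t-b_t=\beta_e$ at the reference point, where
$$\beta_e=-\lambda w_t'\ \ \text{(CD)},\qquad\beta_e=(b_t-\lambda w_t')e^{-d_tz}-b_t\ \ \text{(SCGIS)}.$$
For small steps, $\beta_e=O(\varepsilon d)$. For large steps, $\beta_e=-\lambda w_t'+O(\eta)$.

Give each step in phases $1,\dots,J$ a free correction $\kappa_e\in[-N^{-5},N^{-5}]$. For the other steps put $\kappa_e=0$. The labels are $0,\dots,J$, and we specify their centered features $\phi(j)=f(j)-b$. Values assigned below to labels $-1$ and $J+1$ are discarded.

Suppose $e$ is the $q$-th small step of phase $j$, where $1\le q\le2N$. Let $\theta_e=(q-N)\varepsilon$ for CD and $\theta_e=(q-1-N)\varepsilon$ for SCGIS. Put $p_e=1/(1+e^{-\theta_e})$ and
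$$\phi_t(j-1)=\beta_e+\kappa_e-p_e\,\frac\varepsilon z,\qquad\phi_t(j)=\beta_e+\kappa_e+(1-p_e)\frac\varepsilon z.\tag{15}$$
If $e$ is a large step of phase $j$, put $\phi_t(j-1)=\beta_e+\kappa_e$, and give the twin of $t$ the same value.

These rules define each entry of each $\phi(j)$ exactly once. Since $|\varepsilon/z|=d/4$ and $\lambda\omega_k\le3/10$, all $f(j)$ lie in $\mathcal B$ for large $N$. So does $u(w^0)$, because $\lambda r=4\varepsilon d$.

Define the scores $\ell_j(w)=c_j+\phi(j)^Tw$. Then
$$L(w)=\log\sum_je^{\ell_j(w)}+\lambda\|w\|^2/2 .$$
Let $\bar w^j$ be the point at the end of slot $2j-1$. Choose the constants $c_j$ recursively, so that $\ell_0(\bar w^0)=0$ and $\ell_j(\bar w^j)=\ell_{j-1}(\bar w^j)$. They depend continuously on $\kappa$.

By (15), each small step of phase $j$ raises $\ell_j-\ell_{j-1}$ by exactly $\varepsilon$. Therefore
$$\ell_j-\ell_{j-1}=\theta_e\quad\text{at the reference point of each small step $e$ of phase $j$.}\tag{16}$$

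### 4.3 Analysis

**Choosing the large steps** We show that the heights $\Lambda_j=\ell_j(\bar w^j)$ can be kept bounded. The difference $\Lambda_j-\Lambda_{j-1}$ is the sum of $z\phi_t(j-1)$ over slot $2j-2$, the large steps of phase $j$, and slot $2j-1$.

First let $\kappa=0$. In the two slots, the terms $z\beta_e$ contribute $O(Nr\varepsilon d)=O(R\varepsilon)$. The other terms from (15) contribute
$$\varepsilon\Big(\sum_{\text{slot }2j-2}(1-p_e)-\sum_{\text{slot }2j-1}p_e\Big).$$
By the symmetry of the logistic function, all but one term in each sum cancel. So the two slots contribute at most $C_0R\varepsilon$ in absolute value, where $C_0\ge1$ does not depend on $C$. Take $C=6C_0$.

In either phase of iteration $k$, the large steps contribute
$$-g(\omega_k-\omega_{k-1})(\lambda\omega_k+O(\eta)).$$
Its absolute value lies between $C_0R\varepsilon$ and $CR\varepsilon$. Choose $\omega_k=\omega_{k-1}+\eta$ if $\Lambda_{2k-2}\ge0$, and $\omega_k=\omega_{k-1}-\eta$ otherwise. This rule uses only earlier choices. Both increments of $\Lambda$ in iteration $k$ are then nonpositive in the first case and nonnegative in the second. Each has size $O(R\varepsilon)$, so $\Lambda_j=O(R\varepsilon)$ for all $j$.

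Now fix this path and let $\kappa$ vary. There are $O(N^4)$ steps, each of size $O(R)$, so the corrections change $\Lambda_j$ by $O(R/N)$. Hence $\Lambda_j=O(1)$, uniformly in $j$ and $\kappa$.

**Scores along the path** Put $\pi_i=X_i^Tw_{S_i}/(Nr^2)$. We claim that at every point $w$ of the path,
$$\ell_j(w)=R\,(\pi_{2j-1}-\pi_{2j-5}+\pi_{2j-2}-\pi_{2j+2}-1)+O(1).\tag{17}$$
To see this, write $\ell_j(w)=\Lambda_j+\phi(j)^T(w-\bar w^j)$ and remove three terms.

- Twins have equal feature values, and their weights sum to $0$ or $\pm\eta$. So the large features contribute $O(g\eta)=O(1)$.
- The small entries of $w-\bar w^j$ are at most $2r$ in absolute value. So the terms $\beta_e+\kappa_e$ in (15) contribute $O(Nr(\varepsilon d+N^{-5}))=O(1)$.
- Round $p_e$ to $0$ in the first slot of each phase, and to $1$ in the second. This changes the score by $O(\varepsilon\sum_{q\ge0}e^{-q\varepsilon})=O(1)$.

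Since $1/z=z/r^2$, what remains of $\phi(j)$ is $\varepsilon(X_{2j-1}-X_{2j-5})/r^2$ on $S_{2j-1}$ and $\varepsilon(X_{2j-2}-X_{2j+2})/r^2$ on $S_{2j+2}$. From $\bar w^j$ to $\bar w^{j+1}$, these two segments hold $X_{2j-1}$ and $X_{2j-2}$. There the remaining vector has inner product $R$ with $w$. This proves (17), and it also shows that
$$\ell_j=O(1)\quad\text{on the path from $\bar w^j$ to $\bar w^{j+1}$.}\tag{18}$$

At any time, a segment holds a prefix of some $X_{i'}$ followed by a suffix of $X_{i'-4}$. By (14), we always have $-0.02\le\pi_i\le0.5$. Moreover, $\pi_i\le0.02$ before slot $i$ begins and after slot $i+4$ ends. So (17) gives
$$\ell_j\le-0.44R+O(1)\quad\text{before slot $2j-1$ begins and after slot $2j+2$ ends.}\tag{19}$$

**The method follows the path** Consider a step $e$ in phase $j$, where $1\le j\le J$. For a small step, call labels $j-1$ and $j$ *active*. For a large step, only label $j-1$ is active. By (18) and (19), at the reference point the inactive labels have total probability
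$$O(Je^{-0.44R})=O(N^{-5.8})\le N^{-5}.$$

Conditioned on the active labels, the mean of $\phi_t$ is exactly $\beta_e+\kappa_e$. For a small step this follows from (15) and (16). For a large step it holds by definition. Since the features lie in $[0,1]$, at the reference point we have
$$m_t-b_t=\beta_e+\kappa_e+\mathrm{err}_e(\kappa),\qquad|\mathrm{err}_e(\kappa)|\le N^{-5}.$$

The map $\kappa\mapsto-\mathrm{err}(\kappa)$ is continuous and sends the cube of corrections into itself. By Brouwer's theorem it has a fixed point. For this $\kappa$, every prescribed step satisfies (5). Hence the method follows the path for $T$ iterations.

**The gap** Let $k\le T$. At $w^k$, the weights of each pair of twins sum to zero. Setting all large weights to zero therefore leaves every score unchanged, and it lowers $L$ by $\lambda g\omega_k^2$. Thus
$$\Delta_k\ge\lambda g\omega_k^2\ge g\sigma^2/25 .$$

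By (18) and (19), $\log\sum_je^{\ell_j(w^k)}=O(1)$. The small weights have the same norm at every $w^k$. Hence
$$\Delta_0-\Delta_k=\lambda g(\omega_0^2-\omega_k^2)+O(1)\le\Big(\frac1{16}-\frac1{25}\Big)g\sigma^2+O(1).$$
For large $\sigma_0$, these two bounds give $\Delta_k\ge0.6\,\Delta_0$. Since $T$ is finite, Lemma 2 provides a problem in $\mathcal C(F,0)$, started from zero, with $\Delta_k\ge\Delta_0/2>0$ for all $k\le T$. This proves Theorem 6. ∎

## 5 Conclusions

We have replaced the unspecified constant in the linear convergence theorem of Huang et al. (2009) by its worst-case value. The value is exact for GIS and IIS, and sharp up to an absolute constant for SCGIS and CD. For $\sigma\ge1$, the worst-case $1/\mu$ of the sequential methods exceeds that of the parallel methods by a factor of order $F$ on binary features and $F\sigma$ on real features.

A factor $\log^2(F\sigma)$ remains between our upper and lower bounds on the time to halve the gap. The instance in Theorem 6 also uses a very large label set, and we do not know whether a bounded number of labels suffices. All our results assume exact sub-problem solutions, so they do not cover the variant of CD that takes a single Newton step.
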